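# EXACT SUPPORT RECOVERY OF POSITIVE WEIGHTS AT NEARLY LINEAR SPARSITY IN SLIGHTLY REDUNDANT BASES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be an $(n,m)$ matrix with unit columns, and let $b=AX_0$ be observed without noise. How large can $p$ be if $\ell_1$-penalized least squares is to find the exact support of every $X_0\ge0$ with $p$ nonzero components? When $m/n$ stays away from one, coherence conditions stop at $p=O(\sqrt n)$. For every $\varepsilon>0$ we give explicit equiangular matrices, of arbitrarily large size, for which $p\ge n^{1-\varepsilon}$ and $m\ge(1+\theta)n$, with $\theta>0$ depending only on $\varepsilon$. We also reach the order $n^{4/5}$ at any redundancy below $12/11$, and the order $n^{7/10}$ at any redundancy below $4/3$. Among equiangular matrices of small coherence, the exponent can approach one only if the redundancy does.

**Keywords:** Sparse representations, quadratic programming, positive weights, equiangular lines, graph eigenvalues.

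## 1. INTRODUCTION

Let $A$ be an $(n,m)$ matrix, $m>n$, whose columns $a_j$ have unit euclidean norm, and let $M=\max_{i\ne j}|a_i^Ta_j|$ be its coherence. Given $b=AX_0$, one tries to identify the nonzero components of $X_0$ by solving

$$\min_X\ \tfrac12\|AX-b\|_2^2+h\|X\|_1,\qquad h>0. \qquad (QP)$$

It is shown in (Fuchs, 2003) that, for small $h$, the solution has the support and the signs of $X_0$ whenever

$$\|X_0\|_0<\tfrac12\Big(1+\frac1M\Big). \qquad (1)$$

The proof goes through a separability condition. Let $\bar A$ and $\bar X_0$ collect the columns and the weights on the support $S$ of $X_0$. The condition is that $\bar A$ has full column rank and

$$|a_j^Td_0|<1\quad\forall j\notin S,\qquad d_0=\bar A(\bar A^T\bar A)^{-1}\operatorname{sign}\bar X_0. \qquad (2)$$

That paper notes that its argument extends to weights known to be nonnegative, with a more intricate last step, the one leading from (2) to (1). We examine how much can be gained in that case. Denote by $p_+(A)$ the largest $p$ such that (2) holds for **every** $X_0\ge0$ with at most $p$ nonzero components. Clearly $p_+(A)\le n$.

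The inequality $M^2\ge(m-n)/(n(m-1))$ of (Welch, 1974) limits (1) to $O(\sqrt n)$ components when $m/n$ stays away from one. It does the same to the refinement in (Fuchs, 2003) that uses the coherence within the support, since that bound never exceeds $1/M$.

More is known about neighbouring questions. The linear program $\min\|X\|_1$ subject to $AX=b$ can recover all nonnegative vectors with a number of components proportional to $n$ (Donoho and Tanner, 2005), but its certificate need not be the vector $d_0$. For gaussian matrices, (2) holds at sparsity of order $n/\log m$ for one support fixed in advance (Wainwright, 2009). Nonnegative weights are studied through a coherence condition in (Bruckstein et al., 2008) and through a one-sided form of (2) in (Slawski and Hein, 2013). Explicit restricted isometries of order $n^{2/3-o(1)}$ are built in (Kümmerle and Mixon, 2026), but that property does not give (2). We know of no published matrix of redundancy bounded away from one for which $p_+$ exceeds the order $\sqrt n$.

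Call $A$ equiangular if $|a_i^Ta_j|=M$ for all $i\neq j$. We prove three results.

**Result 1.** *Let $r\ge3$, $t=(r-1)^2+1$, $\theta=2^{-t}$, and $q=2^N$ with $N\ge t+2$. There is an explicit equiangular matrix with*

$$n\le q^r,\qquad m\ge(1+\theta)n,\qquad \frac1M=(2^r-4)q+3,$$

$$p_+(A)\ \ge\ \frac\theta4\,q^{r-2}\ \ge\ \frac\theta4\,n^{1-2/r}.$$

*If $X_0\ge0$ has at most $\theta q^{r-2}/4$ nonzero components and $b=AX_0$, then for every $h>0$ the solution $X^*$ of (QP) is unique and satisfies $0\le X^*\le X_0$. It has exactly the support of $X_0$ when $h$ is at most $M$ times the smallest nonzero weight.*

For this matrix, (1) certifies $O(q)$ components, against order $q^{r-2}$ for positive weights. The gap is an arbitrarily high power of $1/M$. It is due to the signs alone: for $r\ge4$ and large $q$, the same matrix fails on a signed vector with fewer than $2/M$ components.

The excess $\theta$ is small. A substantial redundancy is possible with lower exponents.

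**Result 2.** *For each $\gamma<12/11$ there are $c>0$ and equiangular matrices with arbitrarily large $n$, $m>n$, $m\ge\gamma n$ and $p_+(A)\ge c\,n^{4/5}$. For each $\gamma<4/3$ the same holds with $p_+(A)\ge c\,n^{7/10}$.*

Some trade-off of this kind is forced.

**Result 3.** *Every equiangular matrix with $M^2\le(m-n)/(2m)$ satisfies*

$$p_+(A)\le1+\frac{6Mm^2}{m-n}. \qquad (3)$$

*Moreover, for every $c>0$ there are $\eta,M_1,C>0$ such that every equiangular matrix with $m\ge(1+c)n$ and $M\le M_1$ has $p_+(A)\le Cn^{1-\eta}$.*

We build equiangular vectors from a graph in the classical way (Lemmens and Seidel, 1973). The role of the multiplicity of the second eigenvalue, and the idea of lowering local spectral radii by deleting a few vertices, are taken from (Jiang et al., 2021). Here we use graphs in which that multiplicity is a fixed fraction of the number of vertices, and we show that the deletion controls all subsets of nearly linear size at once. Result 1 is proved in full. Result 2 uses the known spectra of generalized polygons, and the second part of Result 3 uses a theorem of (Balla and Bucić, 2024).

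## 2. THE CRITERION

A vector $X^*$ minimizes (QP) if and only if the correlations $c_j=a_j^T(b-AX^*)$ satisfy

$$c_j=h\operatorname{sign}x_j^*\ \text{ if }x_j^*\ne0,\qquad |c_j|\le h\ \text{ if }x_j^*=0. \qquad (4)$$

The quadratic term is strictly convex in $AX$, so all minimizers have the same correlations. Hence the minimizer is unique if $|c_j|<h$ outside a set of linearly independent columns.

Suppose $\bar A$ has full column rank and $X^*$ has the support and the signs of $X_0$. Then (4) gives

$$\bar X^*=\bar X_0-h(\bar A^T\bar A)^{-1}\operatorname{sign}\bar X_0,\qquad b-AX^*=h\,d_0. \qquad (5)$$

Thus (2) is sufficient for recovery at small $h$, and recovery fails for every $h$ if some $|a_j^Td_0|>1$. These facts are in (Fuchs, 2003). Note that (QP) carries no sign constraint: the positivity of $X_0$ is not supplied to the solver.

## 3. THE SEPARABILITY CONDITION

Take a $k$-regular graph on $v\ge2k$ vertices, with adjacency matrix $W$. Assume that the eigenvalue $k$ is simple, and that the next largest eigenvalue $\lambda$ is positive and has multiplicity $\nu$. Write $\mathbf 1$ for a vector of ones and $J=\mathbf 1\mathbf 1^T$, and put

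$$M=\frac1{2\lambda+1},\qquad G=M(2\lambda I-2W+J). \qquad (6)$$

The diagonal of $G$ is one. Its other entries are $-M$ on the edges and $+M$ elsewhere. Its eigenvalue on $\mathbf 1$ is $M(2\lambda-2k+v)>0$, and its other eigenvalues are $2M(\lambda-\mu)\ge0$, where $\mu$ runs over the remaining eigenvalues of $W$. So $G$ is the Gram matrix of $v$ equiangular unit vectors in dimension

$$n=v-\nu.$$

Let $A$ consist of some of these vectors. For a support $S$, let $\bar W$ be the corresponding principal submatrix of $W$, and let $\rho(S)$ be its spectral radius. We show that everything follows from the condition

$$\rho(S)<\lambda. \qquad (7)$$

Under (7), the matrix $\bar B=\lambda I-\bar W$ is positive definite, and

$$\bar B^{-1}=\sum_{l\ge0}\lambda^{-l-1}\bar W^l$$

has nonnegative entries. The same is true of each principal submatrix of $\bar B$. In particular $\bar A^T\bar A=M(2\bar B+J)$ is invertible.

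**Separability.** Put $w=\bar B^{-1}\mathbf 1>0$ and $s=\mathbf 1^Tw$. Since $(2\bar B+J)w=(2+s)\mathbf 1$,

$$(\bar A^T\bar A)^{-1}\mathbf 1=\frac{w}{M(2+s)}. \qquad (8)$$

Extend $w$ by zeros. For $j\notin S$ and positive weights,

$$a_j^Td_0=\frac{s-2(Ww)_j}{2+s}.$$

Now $0\le(Ww)_j\le s$, so $|a_j^Td_0|\le s/(2+s)<1$. This is (2).

The entries of (8) are less than $1/M$. If $h\le M\min_{i\in S}x_{0,i}$, the vector $\bar X^*$ in (5) is therefore positive. It then satisfies (4), strictly outside $S$, and is the unique minimizer.

**No false component, for any $h>0$.** Let $X$ minimize the criterion among nonnegative vectors supported in $S$, and let $T$ be its support. Put

$$y=X_0-X,\qquad \sigma=\mathbf 1^Ty,\qquad \tau=\frac{h-M\sigma}{2M}.$$

The correlations at $X$ are

$$c_j=M\big(2\lambda y_j-2(Wy)_j+\sigma\big).$$

Optimality gives $c_i\le h$ on $S$, with equality on $T$. Equivalently, $\bar B\bar y\le\tau\mathbf 1$, with equality on $T$.

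If $\tau\le0$, then $\bar B^{-1}\ge0$ gives $y\le0$. Hence $\sigma\le0$ and $\tau>0$, a contradiction. So $\tau>0$, that is, $M\sigma<h$.

On $S\setminus T$ we have $y_i=x_{0,i}>0$. On $T$,

$$y_T=(\lambda I-W_{T,T})^{-1}\big(\tau\mathbf 1+W_{T,S\setminus T}\,y_{S\setminus T}\big)\ge0.$$

Thus $y\ge0$, and $0\le(Wy)_j\le\sigma$ for every $j$. It follows that $c_j\ge-M\sigma>-h$ for all $j$, and that $c_j\le M\sigma<h$ for $j\notin S$. By (4), $X$ is the unique solution of the unconstrained problem (QP), and $0\le X\le X_0$.

*Remark.* The solution is continuous and piecewise linear in $h$. By (8), applied to the current support, every active component increases as $h$ decreases. The columns of $S$ thus enter the solution and never leave it. This is the monotone behaviour studied in (Efron et al., 2004) and, under the coherence bound, in (Donoho and Tsaig, 2008).

## 4. THE SPARSITY CONDITION

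We now obtain (7) for all small supports by discarding a few columns.

Let $Z$ be a set of vertices such that every vertex outside $Z$ has at least $z>0$ neighbours in $Z$. Keep the $m=v-|Z|$ vectors indexed outside $Z$. We claim that every nonempty set $S$ of kept vertices satisfies

$$|S|\le\frac{zv}{4k^2}\quad\Longrightarrow\quad\lambda-\rho(S)\ge\frac z{4k}. \qquad (9)$$

The eigenvalues of $W$ on $\mathbf 1^\perp$ lie in $[-k,\lambda]$. Hence the matrix

$$P=(\lambda I-W)(kI+W)+\frac{2k^2}vJ$$

is positive semidefinite on $\mathbf 1^\perp$. Its eigenvalue on $\mathbf 1$ is $2k\lambda>0$, so $P$ is positive semidefinite.

Let $f\ge0$ be a unit Perron vector of $\bar W$, extended by zeros, and write $\rho=\rho(S)$. Then $f^TWf=\rho$ and $(\mathbf 1^Tf)^2\le|S|$. On $S$, the vector $Wf$ equals $\rho f$. On $Z$, the nonnegativity of $f$ gives

$$\sum_{u\in Z}(Wf)_u^2\ \ge\ \sum_{u\in Z}\sum_{i\in S}W_{ui}f_i^2\ \ge\ z.$$

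So $\|Wf\|_2^2\ge\rho^2+z$. Consequently

$$0\le f^TPf\le\lambda k+(\lambda-k)\rho-\rho^2-z+\frac{2k^2|S|}v\le(\lambda-\rho)(k+\rho)-\frac z2.$$

Since $0\le\rho\le k$, this proves (9).

Together with Section 3, we have obtained an equiangular matrix with

$$m-n=\nu-|Z|,\qquad p_+(A)\ge\Big\lfloor\frac{zv}{4k^2}\Big\rfloor. \qquad (10)$$

If $Z$ holds a fraction $\theta$ of the vertices and of each neighbourhood, the second quantity is about $\theta v/(4k)$. What is needed is a graph of small degree in which $\nu$ is proportional to $v$.

*Remark.* The margin $2/(2+s)$ found in Section 3 may be small. If the constraint $X\ge0$ is added to (QP), only the upper inequality in (2) is needed, and a fixed margin is available.

Replace (6) by $(\lambda I-W+\beta J)/(\lambda+\beta)$ with $\beta=k/v$. This is again a Gram matrix of unit vectors in dimension $v-\nu$, though they are no longer equiangular. For the supports in (9) we have $s\le|S|/(\lambda-\rho)\le v/k$. The computation leading to (8) now gives

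$$a_j^Td_0=\frac{\beta s-(Ww)_j}{1+\beta s}\le\frac12\qquad\forall j\notin S.$$

Let $b=AX_0+e$ with $\|e\|_2<h/2$, and consider

$$\bar X=\bar X_0+(\bar A^T\bar A)^{-1}(\bar A^Te-h\mathbf 1).$$

Its residual is $hd_0$ plus an orthogonal projection of $e$, so all correlations outside $S$ are less than $h$. Whenever $\bar X$ is positive, it is the unique solution of the constrained problem.

## 5. THE MATRICES

### 5.1 Nearly linear sparsity

Take $r,t,\theta,q$ as in Result 1, and let $F$ be the field with $q$ elements. The vertices are the points of $F^r$. Two vertices are adjacent when their difference has the form

$$\big(xy,\ xy^2,\ xy^4,\ \dots,\ xy^{2^{r-1}}\big),\qquad x,y\in F\setminus\{0\}. \qquad (11)$$

These vectors are nonzero, and they are distinct because the first two coordinates determine $x$ and $y$. The characteristic is two, so adjacency is symmetric. We obtain a simple graph with

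$$v=q^r,\qquad k=(q-1)^2\le v/2.$$

The appendix shows that the eigenvalue $k$ is simple and that

$$\lambda=(2^{r-1}-2)q+1,\qquad \nu\ge2\theta v. \qquad (12)$$

Let $H$ be an additive subgroup of $F$ of size $\theta q$. Let $Z$ be the set of vertices whose first coordinate is in $H$, so that $|Z|=\theta v$.

Consider a vertex with first coordinate $u\notin H$. The step (11) leads into $Z$ exactly when $xy\in u+H$. This coset has $\theta q$ elements, all nonzero, and each is a product $xy$ in $q-1$ ways. We may therefore take

$$z=\theta q(q-1)\ge\theta k.$$

Now (10) and (12) give

$$m-n\ge\theta v\ge\theta n,\qquad \frac{zv}{4k^2}\ge\frac{\theta v}{4k}\ge\frac\theta4\,q^{r-2}.$$

The last number is an integer, since $N\ge t+2$. Also $1/M=2\lambda+1=(2^r-4)q+3$. The statements about $X^*$ follow from (9) and Section 3. This proves Result 1. The entries of $A$ are written out in the appendix.

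One may also let $r$ grow, with $N=t+2\le r^2$. Then $\theta=4/q$, so that $p_+(A)\ge q^{r-3}\ge n/q^3$ and $m-n\ge n/q$. As $n\ge p_+(A)\ge q^{r-3}$, we have $\log q=O((\log n)^{2/3})$. Along this sequence, both $p_+(A)$ and $m-n$ are at least

$$n\exp\big(-O((\log n)^{2/3})\big).$$

*Remark.* Normalizing (8) to have sum one gives the barycentric coordinates of the circumcenter of the points $a_i$, $i\in S$. They are positive. Result 1 thus provides at least $(1+\theta)n$ points of $\mathbb R^n$ such that every simplex on at most $\theta n^{1-2/r}/4$ of them contains its circumcenter. These simplices are well-centered in the sense of (VanderZee et al., 2010).

### 5.2 Arbitrary signs on the same matrix

Fix $r\ge4$, let $q$ be large, and take any kept vertex $j$. It has $k-z\ge2\lambda$ kept neighbours, and at least $2\lambda$ other kept vertices are not adjacent to it. Form $S$ from $2\lambda$ vertices of each kind. For large $q$ we have $|S|=4\lambda\le\theta q^{r-2}/4$, so (7) holds.

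Give $\bar X_0$ the signs $\xi_i=\operatorname{sign}(a_i^Ta_j)$. Then $\mathbf 1^T\xi=0$, and

$$\xi^T\bar A^T\bar A\,\xi=2M\big(\lambda|S|-\xi^T\bar W\xi\big)<4M\lambda|S|.$$

By the Cauchy–Schwarz inequality,

$$a_j^Td_0=M\,\xi^T(\bar A^T\bar A)^{-1}\xi\ \ge\ \frac{M|S|^2}{\xi^T\bar A^T\bar A\,\xi}\ >\ \frac{|S|}{4\lambda}=1.$$

For no $h>0$ does (QP) return this support with these signs. Condition (1) reads $\|X_0\|_0<\lambda+1$, so on this matrix it is sharp within a factor of four for signed weights.

### 5.3 Larger redundancy

In any $k$-regular graph a suitable $Z$ can be found at random. Fix a small $\delta>0$ and select each vertex independently with probability $\delta$. Then add every vertex that has fewer than $\delta k/2$ selected neighbours. By Chernoff's bound, the expected size of the resulting set is at most $(\delta+e^{-\delta k/8})v$.

For large $k$ there is thus a set $Z$ with $|Z|\le2\delta v$ and $z=\delta k/2$. By (10),

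$$\frac mn\ge\frac{1-2\delta}{1-\nu/v},\qquad p_+(A)\ge\Big\lfloor\frac{\delta v}{8k}\Big\rfloor. \qquad (13)$$

We apply this to two families of connected graphs, whose parameters are given in (Brouwer et al., 1989, Section 6.5).

- For every prime power $q$, the incidence graph of a generalized hexagon of order $(q,q)$ has
$$v=2(q+1)(q^4+q^2+1),\qquad k=q+1,\qquad \lambda=\sqrt{3q},$$
$$\nu=\tfrac16\,q(q+1)^2(q^2+q+1).$$
Here $\nu/v\to1/12$, and $v/k$ has order $v^{4/5}$.

- For every odd power $q$ of two, the collinearity graph of a generalized octagon of order $(q,q^2)$ has
$$v=(q+1)(q^3+1)(q^6+1),\qquad k=q(q^2+1),\qquad \lambda=q-1+q\sqrt{2q},$$
$$\nu=\frac{v\,q^3(q^2+1)}{4(k-\lambda)(\lambda+q^2+1)}.$$
Here $\nu/v\to1/4$, and $v/k$ has order $v^{7/10}$.

Choosing $\delta$ small enough in (13), and using $n\le v$, proves Result 2.

## 6. A LIMIT FOR EQUIANGULAR MATRICES

Let $A$ be any equiangular matrix with $M^2\le(m-n)/(2m)$, and put $p=p_+(A)$. We may assume $p\ge2$. Join two columns by an edge when their inner product is $-M$. Then $A^TA$ has the form (6) with $\lambda=(1/M-1)/2$, although the graph need not be regular.

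Call a triple of vertices odd if it contains one or three edges. We estimate the number $O$ of odd triples in two ways.

**Upper estimate.** Fix a vertex $j$, and let $U$ be either the set of its neighbours or the set of its non-neighbours other than $j$. For nonempty $S\subset U$ with $|S|\le p$, the vector $\bar A^Ta_j$ equals $\pm M\mathbf 1$. Condition (2) therefore gives

$$\mathbf 1^T(\bar A^T\bar A)^{-1}\mathbf 1<1/M.$$

By Cauchy–Schwarz, $\mathbf 1^T\bar A^T\bar A\,\mathbf 1>M|S|^2$. If $e(S)$ is the number of edges in $S$, the left side equals $M(2\lambda|S|-4e(S)+|S|^2)$. Hence $e(S)<\lambda|S|/2$.

Apply this to $U$ itself if $|U|\le p$, and average it over the $p$-subsets of $U$ otherwise. In both cases,

$$e(U)\le\frac{\lambda|U|(m-1)}{2(p-1)}.$$

Every odd triple consists of a vertex $j$ and an edge inside one of the two sets $U$ attached to $j$. Summing over these sets and over $j$,

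$$O\le\frac{\lambda\,m(m-1)^2}{2(p-1)}. \qquad (14)$$

**Lower estimate.** The matrix $E=(A^TA-I)/M$ has zero diagonal and entries $\pm1$ elsewhere. Thus

$$\operatorname{tr}E^2=m(m-1),\qquad \operatorname{tr}E^3=m(m-1)(m-2)-12\,O.$$

Its eigenvalues are at most $m-1$, and at least $m-n$ of them equal $-1/M$. Keeping only the positive eigenvalues,

$$\operatorname{tr}E^3\le(m-1)\Big(m(m-1)-\frac{m-n}{M^2}\Big).$$

It follows that

$$12\,O\ge(m-1)\Big(\frac{m-n}{M^2}-m\Big)\ge\frac{(m-1)(m-n)}{2M^2}. \qquad (15)$$

Comparing (14) with (15), and using $\lambda<1/(2M)$, gives (3).

For the second part of Result 3 we use the following theorem (Balla and Bucić, 2024). The number of lines of $\mathbb R^n$ with common angle $\arccos M$ is at most $n+o(n)$ when $M\to0$ and $n$ is superpolynomial in $1/M$. Equivalently, for each $c>0$ there are $K,M_1>0$ such that $M\le M_1$ and $n\ge M^{-K}$ imply $m<(1+c)n$.

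Decrease $M_1$ so that $M_1^2\le c/(2+2c)$. Suppose $m\ge(1+c)n$ and $M\le M_1$. The theorem gives $M<n^{-1/K}$. Keep only $\lceil(1+c)n\rceil$ columns, which cannot decrease $p_+$. Then (3) applies and yields

$$p_+(A)\le1+\frac{6(1+c)(2+c)}c\,n^{1-1/K}.$$

This proves Result 3, with $\eta=\min(1,1/K)$.

## 7. CONCLUSIONS

For positive weights, the separability condition can hold far beyond the coherence bound deduced from it. At a fixed redundancy greater than one, chosen in terms of $\varepsilon$, the criterion (QP) can identify every support of size $n^{1-\varepsilon}$, and it selects no false column at any value of $h$. The exponent is optimal up to $\varepsilon$, since $p_+(A)\le n$.

The excess redundancy we obtain is $2^{-O(1/\varepsilon^2)}$. Result 3 shows that it must tend to zero with $\varepsilon$ for equiangular matrices of vanishing coherence. We have not determined the best rate, and the limit in Result 3 is not proved for matrices that are not equiangular.

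## 8. APPENDIX

We compute the spectrum of the graph of Section 5.1. The count below is the classical one for linearized polynomials with the most roots, as in the rank distributions of (Delsarte, 1978).

Let $\operatorname{Tr}$ be the trace from $F$ to the field with two elements. The characters

$$\chi_\alpha(u)=(-1)^{\operatorname{Tr}(\alpha^Tu)},\qquad \alpha\in F^r,$$

form an orthogonal eigenbasis of $W$. Put

$$L_\alpha(y)=\sum_{i=0}^{r-1}\alpha_i\,y^{2^i},$$

and let $\kappa_\alpha$ be the number of roots of $L_\alpha$ in $F$. The eigenvalue of $\chi_\alpha$ is

$$\lambda_\alpha=\sum_{y\ne0}\sum_{x\ne0}(-1)^{\operatorname{Tr}(xL_\alpha(y))}=q(\kappa_\alpha-1)-(q-1).$$

For $\alpha=0$ this is $k$. For $\alpha\ne0$, the degree of $L_\alpha$ gives $\kappa_\alpha\le2^{r-1}$. Hence

$$\lambda_\alpha\le(2^{r-1}-2)q+1=\lambda,$$

and $\lambda<k$ because $q>2^{r-1}$.

Let $U$ be a subspace of $F$ of dimension $r-1$ over the field with two elements. The polynomial $\prod_{u\in U}(y-u)$ has the form $L_\alpha$ (Lidl and Niederreiter, 1997, Section 3.4). Its $q-1$ nonzero scalar multiples all give $\lambda_\alpha=\lambda$, and different subspaces give different polynomials. The number of subspaces is

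$$\prod_{i=0}^{r-2}\frac{2^{N-i}-1}{2^{r-1-i}-1}\ \ge\ \frac32\,2^{(r-1)(N-r+1)}.$$

Indeed, each factor is at least $2^{N-r+1}$, and the last is at least $3/2$ times that. Therefore

$$\nu\ \ge\ \tfrac32(q-1)\,q^{r-1}\,2^{-(r-1)^2}\ \ge\ 2^{-(r-1)^2}q^r=2\theta v,$$

which proves (12).

Finally, the matrix $A$ has one row for each $\alpha$ with $\lambda_\alpha\ne\lambda$, and one column for each $u\in F^r\setminus Z$. Its entries are

$$A_{\alpha,u}=\sqrt{g_\alpha/v}\ \chi_\alpha(u),$$

where $g_0=M(2\lambda-2k+v)$ and $g_\alpha=2M(\lambda-\lambda_\alpha)$ for $\alpha\ne0$. These are the nonzero eigenvalues of (6), so $A^TA$ is the required submatrix of $G$. Thus $A$ is a submatrix of a Walsh–Hadamard matrix with rescaled rows.

## 9. REFERENCES

I. Balla and M. Bucić (2024). Equiangular lines via improved eigenvalue multiplicity. arXiv:2409.16219.

A.E. Brouwer, A.M. Cohen and A. Neumaier (1989). *Distance-Regular Graphs.* Springer.

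A.M. Bruckstein, M. Elad and M. Zibulevsky (2008). On the uniqueness of nonnegative sparse solutions to underdetermined systems of equations. *IEEE Trans. Inform. Theory*, 54, 4813–4820.

P. Delsarte (1978). Bilinear forms over a finite field, with applications to coding theory. *J. Combin. Theory A*, 25, 226–241.

D.L. Donoho and J. Tanner (2005). Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci.*, 102, 9446–9451.

D.L. Donoho and Y. Tsaig (2008). Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse. *IEEE Trans. Inform. Theory*, 54, 4789–4812.

B. Efron, T. Hastie, I. Johnstone and R. Tibshirani (2004). Least angle regression. *Ann. Statist.*, 32, 407–499.

J.J. Fuchs (2003). More on sparse representations in arbitrary bases. *13th IFAC Symposium on System Identification.*

Z. Jiang, J. Tidor, Y. Yao, S. Zhang and Y. Zhao (2021). Equiangular lines with a fixed angle. *Ann. of Math.*, 194, 729–743.

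C. Kümmerle and D.G. Mixon (2026). Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475.

P.W.H. Lemmens and J.J. Seidel (1973). Equiangular lines. *J. Algebra*, 24, 494–512.

R. Lidl and H. Niederreiter (1997). *Finite Fields.* Cambridge University Press.

M. Slawski and M. Hein (2013). Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electron. J. Statist.*, 7, 3004–3056.

E. VanderZee, A.N. Hirani, D. Guoy and E. Ramos (2010). Well-centered triangulation. *SIAM J. Sci. Comput.*, 31, 4497–4523.

M.J. Wainwright (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, 55, 2183–2202.

L.R. Welch (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory*, 20, 397–399.
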